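# The cost of monotonicity in Hermite expansions of multivariate Gaussian transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a multivariate quantile function can be represented by a Hermite expansion that is itself monotone. We consider random vectors $g(Z)$ in $\mathbb R^d$, where $Z$ is standard Gaussian and $g$ is a 1-Lipschitz gradient of a convex function, and measure accuracy by mean squared error per coordinate. Truncation at degree $m$ has worst-case error of order $1/m$ in every dimension. For the best monotone polynomial of degree $m$, the worst-case error is shown to have exact order $\min(1,d/m)$, with universal constants. Selecting coefficients or changing the basis does not remove the difficulty. For large $d$ and small $\epsilon$, a monotone expansion with worst-case error $\epsilon^2$ needs $\epsilon^{-\Theta(d)}$ terms, whereas a number polynomial in $d$ suffices without the constraint. The lower bounds hold for maps whose condition number is bounded by a large universal constant. When the approximants are gradients of convex functions, they also hold in Wasserstein distance. Consequences for estimation are given.

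**Keywords:** Hermite polynomials; monotone approximation; multivariate quantiles; optimal transport; curse of dimensionality

**AMS Subject Classification:** 62G05; 41A29; 41A63

## 1. Introduction

Hermite expansions are attractive in high dimensions because their accuracy does not deteriorate with the number of variables. For a Lipschitz function of a Gaussian vector, the degree needed for a given error is bounded independently of the dimension.

Janicki and McElroy (2016) used these expansions to estimate a univariate distribution. They wrote an observation as $g(Z)$ with $g$ increasing, estimated the first few Hermite coefficients of $g$, and projected the result onto the increasing polynomials. The last step makes the fit a valid quantile function. They proposed to control misspecification by raising the degree, left the multivariate case open, and pointed out that other bases could be used.

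Optimal transport supplies a multivariate version of this model. Every distribution on $\mathbb R^d$ with finite variance is the law of $g(Z)$ for an essentially unique gradient $g$ of a convex function (Brenier 1991). This map serves as a quantile function (Chernozhukov, Galichon, Hallin, and Henry 2017), and Decurninge (2014) studied its Hermite coefficients as multivariate L-moments. Polynomial approximations of transport maps are analysed by Baptista, Hosseini, Kovachki, Marzouk, and Sagiv (2023), and Hermite sieves by Jin, Chan, and Ghosh (2026). The question is whether the expansion keeps its dimension-free accuracy when it is required to be monotone.

The closest earlier work is in shape-preserving approximation. On an interval, monotone polynomials attain the usual Jackson rates (Lorentz and Zeller 1968; DeVore 1977), and Leviatan and Lubinsky (2012) treat weighted approximation on the line. In several variables, Maizlish and Prymak (2015) proved that convex polynomials are dense among convex functions for weights that include the Gaussian. Bondarenko, Prymak, and Shevchuk (2026) obtained a second-order Jackson estimate for convex approximation on the ball. These are positive results in a fixed dimension.

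We show that monotonicity multiplies the required degree by the dimension. Over 1-Lipschitz gradients of convex functions, the worst-case squared error per coordinate at degree $m$ has order

$$
\frac1m\quad\text{for all polynomials},\qquad\qquad \min\Big(1,\frac dm\Big)\quad\text{for monotone polynomials}.
$$

Moreover, every linear space whose monotone elements approximate this class to a small fixed accuracy has dimension exponential in $d$.

The lower bounds come from a sparse error-correcting code $A$. Monotonicity compares the values of a map at the two points $(u,A(u'))$ and $(u',A(u))$ of a discrete cube. A polynomial of low degree cannot distinguish such points from uniformly random ones, so it inherits a linear inequality under the uniform distribution. A general monotone map can violate this inequality, because the points occupy an exponentially small part of the cube. We find that projection onto a polytope built from the codewords does so. Using sparse parity constraints to mislead low-degree polynomials is a familiar idea in proof complexity (Grigoriev 2001; Schoenebeck 2008).

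Section 2 states the main theorems and proves the upper bounds. Section 3 proves the lower bounds. Section 4 gives applications to misspecification and estimation, and Section 5 discusses limitations. One technical lemma is proved in the appendix.

## 2. Methodology

### 2.1. *Unconstrained expansions*

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R^d$. The inner product and norm of $L^2(\gamma)$, for scalar or vector functions, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Euclidean ones are $x\cdot y$ and $|x|$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

Let $H_j$ be the orthonormal Hermite polynomials and $H_\alpha(z)=\prod_iH_{\alpha_i}(z_i)$. A square integrable map $g:\mathbb R^d\to\mathbb R^d$ has an expansion $g=\sum_\alpha J_\alpha H_\alpha$ with $J_\alpha\in\mathbb R^d$. The Ornstein–Uhlenbeck operator $T_\tau$ multiplies $J_\alpha$ by $\mathrm e^{-\tau|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$. For a Lipschitz function $h$ of one variable,

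$$
\langle h',H_j\rangle=\sqrt{j+1}\,\langle h,H_{j+1}\rangle. \tag{1}
$$

For $0\le\kappa<1$, let $\mathcal G_d(\kappa)$ consist of the Lipschitz maps $g=\nabla f$ such that

$$
\kappa I\preceq\nabla g\preceq I\quad\text{almost everywhere},\qquad |g(0)|\le\sqrt d .
$$

The second condition only restricts the location, and it gives $\|g\|\le2\sqrt d$. Up to translation, $\mathcal G_d(0)$ contains the quantile map of every density $\mathrm e^{-W}$ with $\nabla^2W\succeq I$ (Caffarelli 2000).

A map $p$ is *monotone* if $(p(z)-p(z'))\cdot(z-z')\ge0$ for all $z,z'$ in its domain. Let $\mathcal P_m$ be the polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $m$. Let $\mathcal M_m\subset\mathcal P_m$ be the monotone ones, and let $\mathcal C_m\subset\mathcal M_m$ be those that are gradients of convex functions. For a set $\mathcal A$ of maps, put

$$
\mathcal E(g,\mathcal A)=\frac1d\inf_{p\in\mathcal A}\|g-p\|^2 .
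$$

The following standard estimate is the benchmark.

**Proposition 2.1** *For $d,m\ge1$ and $0\le\kappa\le1/4$,*

$$
\frac1{512(m+1)}\le\sup_{g\in\mathcal G_d(\kappa)}\mathcal E(g,\mathcal P_m)\le\frac1{m+1}.
$$

*Proof* The upper bound follows from

$$
\sum_\alpha|\alpha|\,|J_\alpha|^2=\sum_{i,j}\|\partial_jg_i\|^2\le d. \tag{2}
$$

For the lower bound, take $g_i(z)=z_i/2+\sin(\omega z_i)/(4\omega)$ with $\omega^2=8(m+1)$. The squared norm of $\sin(\omega z)$ is at least $3/8$. By Equation (1), the degrees up to $m$ contribute at most $(m+1)/\omega^2=1/8$ to it. ■

### 2.2. *Monotone expansions*

The main result gives the corresponding rate under the constraint.

**Theorem 2.1** *There is a universal constant $\kappa_0\in(0,1/4]$ such that, for all $d,m\ge1$ and $0\le\kappa\le\kappa_0$,*

$$
c\min\Big(1,\frac dm\Big)\le\sup_{g\in\mathcal G_d(\kappa)}\mathcal E(g,\mathcal M_m)\le\sup_{g\in\mathcal G_d(\kappa)}\mathcal E(g,\mathcal C_m)\le C\min\Big(1,\frac dm\Big).
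$$

*Proof of the upper bound* We smooth $g$, take a Taylor polynomial, and add a radial correction. A correction of this kind is also used by Bondarenko et al. (2026).

For $m\le d+1$, the constant map $J_0$ suffices by Equation (2). Otherwise let $l$ be the largest even integer below $m$, so that $l\ge d$ and $l\ge m/3$. Fix a probability density on the line with finite variance whose Fourier transform is supported in $[-1,1]$, such as a multiple of $\{\sin(t/4)/t\}^4$. Let $\xi$ have independent coordinates with this density, and set

$$
\bar g(z)=E\,g\big(z+10\sqrt{d/l}\,\xi\big).
$$

Then $\bar g$ is a gradient, $0\preceq\nabla\bar g\preceq I$, and $|\bar g-g|^2\le Cd^2/l$.

For a unit vector $y$, the function $y\cdot(\nabla\bar g)y$ is bounded by one. Its Fourier transform is supported in the ball of radius $R=\sqrt l/10$. By Bernstein's inequality, its directional derivatives of order $l$ are bounded by $R^l$. Hence the Taylor polynomial $p_0$ of $\bar g$ at zero, of degree $l$, satisfies

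$$
\nabla p_0(z)\succeq-\frac{(R|z|)^l}{l!}I,\qquad |p_0(z)-\bar g(z)|\le\frac{(R|z|)^l}{l!}|z| .
$$

The map $p(z)=p_0(z)+(R|z|)^lz/l!$ is a polynomial gradient with positive semidefinite Jacobian, so $p\in\mathcal C_m$. Since $E|Z|^{2l+2}=d(d+2)\cdots(d+2l)\le d(3l)^l$,

$$
\|p-\bar g\|\le2\sqrt d\,\big(\mathrm eR\sqrt{3/l}\big)^l\le2^{1-l}\sqrt d .
$$

Therefore $\|p-g\|^2\le Cd^2/m$. ■

One might hope to avoid high degrees by retaining only selected coefficients, or by using another basis. The next theorem shows that exponentially many terms are needed in either case.

**Theorem 2.2** *There is a universal constant $d_0$ with the following property. Let $d\ge d_0$ and $D\ge1$, and let $\mathcal A$ be either*

(a) *the set of all monotone polynomial maps, of any degree, with at most $D$ non-zero Hermite coefficients; or*

(b) *the set of monotone maps in a given linear subspace $V\subset L^2(\gamma;\mathbb R^d)$ of dimension at most $D$.*

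*Then some $g\in\mathcal G_d(\kappa_0)$ satisfies $\mathcal E(g,\mathcal A)\ge cD^{-C/d}$.*

This theorem and the lower bound of Theorem 2.1 are proved in Section 3.

*Remark 1* Let $d\ge d_0$ and let $\epsilon$ be below a universal constant. By Theorem 2.2, worst-case error $\epsilon^2$ requires $D\ge\epsilon^{-cd}$. By Theorem 2.1 it is attained with $m=\lceil Cd/\epsilon^2\rceil$, for which $\dim\mathcal P_m=d\binom{m+d}{d}\le\epsilon^{-3d}$. The least possible $\log D$ therefore has order $d\log(1/\epsilon)$. Without monotonicity, $(d+1)^{1+1/\epsilon^2}$ terms suffice.

*Remark 2* Rapid decay of the coefficients does not help. Take $g\in\mathcal G_d(\kappa_0)$ with $\mathcal E(g,\mathcal M_d)\ge c$. Equation (2) gives $\|g-T_\tau g\|^2\le\tau d$. For a small universal $\tau$, the map $T_\tau g$ has Jacobian between $\mathrm e^{-\tau}\kappa_0I$ and $I$, and it satisfies $\mathcal E(T_\tau g,\mathcal P_m)\le\mathrm e^{-2\tau m}$ for every $m$. Nevertheless $\mathcal E(T_\tau g,\mathcal M_d)\ge c/4$.

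## 3. Lower bounds for monotone estimates

Let $K\ge4$ be an integer, to be fixed as a universal constant in Lemma 3.4. Set

$$
\beta=\frac1{256\,\mathrm eK^2},\qquad d_0=\frac{16}\beta,\qquad q=\Big\lfloor\frac dK\Big\rfloor,\qquad k=\frac{\beta d}2 .
$$

Unless stated otherwise we assume $d\ge d_0$, so that $Kq\le d\le2Kq$ and $k\ge8$.

### 3.1. *An inequality on the discrete cube*

We begin with the usual random construction of a sparse code.

**Lemma 3.1** *There are functions $A_i(u)$, $q<i\le d$, on $\{-1,1\}^q$, each a product of four coordinates of $u$ with repetitions allowed, such that*

(a) *the numbers $\Delta_j$ of occurrences of $u_j$ satisfy $\sum_j\Delta_j^2\le40d^2/q$;*

(b) *$\prod_{i\in S}A_i$ is not identically one when $1\le|S|\le\beta d$.*

*Proof* Choose all indices independently and uniformly. Then $E\sum_j\Delta_j^2\le16d^2/q+4d\le20d^2/q$, so (a) fails with probability at most $1/2$.

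A given product of $l$ of the $A_i$ is identically one only if its $4l$ indices can be matched in equal pairs. This has probability at most $(4l/q)^{2l}$. Hence (b) fails with probability at most

$$
\sum_{1\le l\le\beta d}\Big(\frac{\mathrm ed}l\Big)^l\Big(\frac{4l}q\Big)^{2l}\le\sum_{l\ge1}(64\,\mathrm eK^2\beta)^l=\frac13 .\qquad\blacksquare
$$

Write $A=(A_{q+1},\dots,A_d)$. For $\sigma\in\{-1,1\}^d$, abbreviate $A(\sigma_1,\dots,\sigma_q)$ to $A(\sigma)$, and put $\sigma_S=\prod_{j\in S}\sigma_j$. For a map $Q:\{-1,1\}^d\to\mathbb R^d$, with $\sigma$ uniformly distributed, define

$$
\zeta(\sigma)=(0,A(\sigma))-\sigma,\qquad \Lambda(Q)=E\,[Q(\sigma)\cdot\zeta(\sigma)],\qquad \hat Q_i(S)=E\,[Q_i(\sigma)\sigma_S].
$$

Note that $E\zeta=0$, $E[\sigma_i\zeta_i]=-1$ and $E|\zeta|^2\le2d$. Let $\mathcal I$ be the set of pairs $(i,S)$ with $1\le i\le d$, $S\subset\{1,\dots,d\}$ and $|S\setminus\{i\}|\ge k$.

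**Lemma 3.2** *Every monotone map $Q:\{-1,1\}^d\to\mathbb R^d$ satisfies*

$$
\Lambda(Q)\le2\sum_{(i,S)\in\mathcal I}|\hat Q_i(S)| .
$$

*Proof* Let $u,u'$ be independent and uniform on $\{-1,1\}^q$, and put $Y=(u,A(u'))$ and $Y'=(u',A(u))$. The pair is exchangeable, so

$$
0\le E\,[(Q(Y)-Q(Y'))\cdot(Y-Y')]=2E\,[Q(Y)\cdot(Y-Y')] .
$$

Since $A(-u')=A(u')$, we have $E(Y'\mid Y)=(0,A(u))$. Thus $E\,[Q(Y)\cdot\zeta(Y)]\le0$.

The density of $Y$ relative to the uniform distribution is $1+\sum_{S\in\mathcal S}\sigma_S$. Here $\mathcal S$ consists of the non-empty sets $S\subset\{q+1,\dots,d\}$ with $\prod_{i\in S}A_i\equiv1$. It follows that

$$
\Lambda(Q)\le-\sum_{S\in\mathcal S}\sum_{i=1}^dE\,[Q_i(\sigma)\zeta_i(\sigma)\sigma_S].
$$

Each $\zeta_i$ is a signed sum of at most two monomials. Multiplication by either one sends $\sigma_S$ injectively to a monomial $\sigma_{S'}$ with $S'\supset S\setminus\{i\}$. By Lemma 3.1(b), $|S|>\beta d$, so $(i,S')\in\mathcal I$. ■

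### 3.2. *From the Gaussian distribution to the cube*

We next represent $Z$ as a random vertex of a small random box. Define a rounded triangular wave $\theta$ by

$$
\theta(0)=0,\qquad\theta'(t)=\min\{1,K(1-|t|)\}\quad(|t|\le1),\qquad\theta(t+2)=-\theta(t).
$$

It is odd and continuously differentiable, with $|\theta|\le1$, $|\theta'|\le1$ and $|\theta''|\le K$ almost everywhere. It is affine with slope $\pm1$ on each component of

$$
N=\{t:\operatorname{dist}(t,2\mathbb Z)\le1-1/K\}.
$$

For $\omega\ge K$, draw $t$ from the centred normal density $\rho$ with variance $\omega^2$. Let $t^*$ be its reflection in the nearest even integer, so that $\theta(t^*)=-\theta(t)$. Following the Metropolis rule, declare the draw *active* with probability

$$
\eta(t)=1_N(t)\min\{1,\rho(t^*)/\rho(t)\}.
$$

If it is active, label the points $t,t^*$ as $t^+,t^-$ so that $\theta(t^+)\ge0$. Otherwise put $t^+=t^-=t$. Define

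$$
r=\frac{t^+-t^-}{2\omega},\qquad s=\frac{\theta(t^+)-\theta(t^-)}2,\qquad b_\omega(z)=\eta(\omega z)\operatorname{sign}\theta(\omega z).
$$

Then $|r|\le1/\omega$ and $0\le s\le1$.

The function $\eta\rho$ is invariant under the reflection, so $t^\pm$ has density $\rho(1\pm\eta\operatorname{sign}\theta)$. Consequently, for an independent fair sign $\sigma$,

$$
Z=t^\sigma/\omega\ \text{ is standard Gaussian},\qquad E(\sigma\mid Z)=b_\omega(Z). \tag{3}
$$

In particular, $b_\omega(Z)$ has mean zero.

Since $|t-t^*|\le2$, we have $0\le1_N(t)-\eta(t)\le(2|t|+2)/\omega^2$. Therefore

$$
\big[E\{1_N(t)-\eta(t)\}^2\big]^{1/2}\le4/\omega. \tag{4}
$$

By unimodality, $\sum_j\rho(x+2j)\le1/2+\rho(0)$ for every $x$. Thus $\operatorname{dist}(t,2\mathbb Z)$, which equals $s$ for an active draw, has density at most $1+1/\omega$ on $[0,1]$. Together with Equation (4), this gives

$$
P(\text{inactive})\le\frac6K,\qquad P(s\le\delta)\le\delta+\frac7K\quad(0\le\delta\le1),\qquad Es\ge\frac12-\frac7K. \tag{5}
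$$

The following lemma expresses the rapid oscillation of $b_\omega$ in three ways.

**Lemma 3.3** *There is a universal constant $C_0\ge1$ such that, for $\omega,\Omega\ge K$, $0<\tau\le1$ and every square integrable function $h$ of one Gaussian variable,*

$$
\text{(a)}\ \ \|T_\tau b_\omega\|^2\le\frac{C_0}{\tau\omega^2},\qquad
\text{(b)}\ \ \sup_j\,\langle b_\omega,H_j\rangle^2\le\frac{C_0}\omega,\qquad
\text{(c)}\ \ \frac1\Omega\int_\Omega^{2\Omega}\langle b_\omega,h\rangle^2\,\mathrm d\omega\le\frac{C_0}\Omega\|h\|^2 .
$$

See the appendix for its proof.

Now fix $\Omega\ge K$ and frequencies $\omega_1,\dots,\omega_d\in[\Omega,2\Omega]$. Carry out the construction independently in each coordinate. The resulting box has vertices $z^\sigma=(t_i^{\sigma_i}/\omega_i)_{i\le d}$. For an independent uniform $\sigma$, the vertex $Z=z^\sigma$ has law $\gamma$. For $p\in L^2(\gamma;\mathbb R^d)$, define a map on the cube by

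$$
(\mathcal Rp)_i(\sigma)=E\,[r_i\,p_i(z^\sigma)\mid\sigma].
$$

Because $z_i^\sigma-z_i^{\sigma'}=r_i(\sigma_i-\sigma_i')$, the map $\mathcal Rp$ is monotone whenever $p$ is. The Cauchy–Schwarz inequality gives

$$
|\Lambda(\mathcal Rp)|\le\sqrt{2d}\,\|p\|/\Omega. \tag{6}
$$

Finally, conditioning on $Z$ and using Equation (3),

$$
\widehat{(\mathcal Rp)}_i(S)=\frac1\Omega\langle p_i,h_{i,S}\rangle,\qquad h_{i,S}(z)=e_{i,S}(z_i)\prod_{j\in S\setminus\{i\}}b_{\omega_j}(z_j). \tag{7}
$$

Here $e_{i,S}(Z_i)=\Omega\,E(r_i\sigma_{S\cap\{i\}}\mid Z_i)$. This factor is bounded by one and involves no frequency other than $\omega_i$.

### 3.3. *The transformation*

Put $a=K^{3/4}$. Let $\mathcal K$ be the convex hull of the points $v^u=(au,A(u))$, $u\in\{-1,1\}^q$. The convex function

$$
F(w)=\max_{v\in\mathcal K}\Big\{w\cdot v-\frac{|v|^2}{2K}\Big\}
$$

has as its gradient the maximiser $v(w)$, which is the Euclidean projection of $Kw$ onto $\mathcal K$. So $v$ is $K$-Lipschitz and $|v_i|\le a$.

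We repeat $F$ across space by reflection. Let $\psi''=|\theta''|$ with $\psi(0)=\psi'(0)=0$. Then $\psi'$ is constant on each component of $N$, and $|\psi'(t)-t|\le1$. Set

$$
f_0(t)=F(\theta(t_1),\dots,\theta(t_d))+a\sum_i\psi(t_i).
$$

For $|v_i|\le a$, the function $v_i\theta+a\psi$ is convex. Thus $f_0$ is a maximum of convex functions, and so is convex. Its gradient is Lipschitz with constant $L=K+2aK$.

Let $\kappa_0=1/(64L)$ and $\lambda=8\kappa_0/\Omega^2$. Define $g$ as the gradient of $\kappa_0|z|^2/2+\lambda f_0(\omega_1z_1,\dots,\omega_dz_d)$. With $w_j=\theta(\omega_jz_j)$,

$$
g_i(z)=\kappa_0z_i+\lambda\omega_i\{\theta'(\omega_iz_i)\,v_i(w)+a\psi'(\omega_iz_i)\}. \tag{8}
$$

The second term defines a map with Lipschitz constant at most $4\Omega^2\lambda L=1/2$. Also, with $\mu_i=\kappa_0+\lambda a\omega_i^2$,

$$
|g_i(z)-\mu_iz_i|\le2a\lambda\omega_i\le1/\Omega. \tag{9}
$$

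Hence $g\in\mathcal G_d(\kappa_0)$.

**Lemma 3.4** *If $K$ is a sufficiently large universal constant, then $\Lambda(\mathcal Rg)\ge\kappa_0d/\Omega^2$.*

*Proof* Evaluate Equation (8) at $Z=z^\sigma$, so that $w_j=\theta(\omega_jZ_j)$. Given the box, neither $\theta'(\omega_iZ_i)$ nor $\psi'(\omega_iZ_i)$ depends on $\sigma$, and $\omega_ir_i\theta'(\omega_iZ_i)=s_i$. Therefore $r_ig_i(Z)$ equals $\kappa_0r_i^2\sigma_i+\lambda s_iv_i(w)$ plus a term depending only on the box. Since $E\zeta=0$ and $E[\sigma_i\zeta_i]=-1$,

$$
\Lambda(\mathcal Rg)\ge\lambda(\Sigma_1-\Sigma_2)-\frac{\kappa_0d}{\Omega^2}, \tag{10}
$$

where

$$
\Sigma_1=E\sum_{i>q}s_iv_i(w)A_i(\sigma),\qquad\Sigma_2=E\sum_{i\le d}s_i\sigma_iv_i(w).
$$

For independent centred variables $W_i\in[-1,1]$, the sub-Gaussian maximal inequality gives

$$
E\max_u\sum_{i>q}W_iA_i(u)\le\sqrt{2d\log 2^q}\le\sqrt{2qd}. \tag{11}
$$

Taking $W_i=s_i\sigma_i$ and using $v(w)\in\mathcal K$, we obtain

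$$
\Sigma_2\le aq+\sqrt{2qd}\le d\big(K^{-1/4}+\sqrt{2/K}\big). \tag{12}
$$

To bound $\Sigma_1$, write $v(w)$ as a convex combination of the $v^u$, using the weights of least Euclidean norm. Given the box and $\sigma$, draw $U\in\{-1,1\}^q$ with these weights. We show that $U$ nearly agrees with $(\sigma_1,\dots,\sigma_q)$.

Compare the maximiser $v(w)$ with the point $v^u$ for $u=(\sigma_1,\dots,\sigma_q)$. As $|v^u|^2/(2K)\le q\sqrt K$, we have $w\cdot v(w)\ge w\cdot v^u-q\sqrt K$. The variables $w_i$, $i>q$, are centred, and they are independent of each other and of $A(\sigma)$. Taking expectations and applying Equation (11) to them gives

$$
a\,E\sum_{j\le q}w_j(\sigma_j-U_j)\le\sqrt{2qd}+q\sqrt K\le3q\sqrt K .
$$

For an active coordinate, $w_j=s_j\sigma_j$ and the summand equals $2s_j1\{U_j\ne\sigma_j\}$. For an inactive coordinate, $s_j=0$ and the summand is at least $-2$. By Equation (5),

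$$
E\sum_{j\le q}s_j1\{U_j\ne\sigma_j\}\le\tfrac32qK^{-1/4}+6q/K\le8qK^{-1/4}.
$$

Let $M$ be the number of $j\le q$ with $U_j\ne\sigma_j$. Separating the coordinates with $s_j\le K^{-1/8}$ and using Equation (5) again gives $EM\le16qK^{-1/8}$.

By Lemma 3.1(a), the number of $i$ with $A_i(U)\ne A_i(\sigma)$ is at most

$$
\sum_j\Delta_j1\{U_j\ne\sigma_j\}\le d\sqrt{40M/q}.
$$

Its expectation is therefore at most $26dK^{-1/16}$. Hence

$$
\Sigma_1=E\sum_{i>q}s_iA_i(U)A_i(\sigma)\ge(d-q)\Big(\frac12-\frac7K\Big)-52dK^{-1/16}. \tag{13}
$$

For large $K$, Equations (12) and (13) give $\Sigma_1-\Sigma_2\ge d/4$. Substituting in Equation (10) proves the lemma. ■

From now on $K$ is fixed, and with it $\beta$, $d_0$ and $\kappa_0$.

### 3.4. *Completion of the proofs*

Suppose that $p$ is monotone and

$$
\|p-g\|\le\frac{\kappa_0\sqrt d}{4\Omega}. \tag{14}
$$

Lemma 3.4 and Equation (6) give $\Lambda(\mathcal Rp)\ge\kappa_0d/(2\Omega^2)$. Apply Lemma 3.2 and Equation (7). Since $|\mathcal I|\le d2^d$,

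$$
\Omega\,|\langle p_i,h_{i,S}\rangle|\ge\kappa_02^{-d-2}\quad\text{for some }(i,S)\in\mathcal I. \tag{15}
$$

In each case below we choose the frequencies so that Equation (15) is impossible. Then Equation (14) fails for every admissible $p$, and the error $\mathcal E$ is at least $\kappa_0^2/(16\Omega^2)$. Throughout, $B\ge\max(K,C_0)$ is a sufficiently large universal constant.

*Proof of the lower bound in Theorem 2.1* For $d<d_0$, the bound follows from Proposition 2.1. For $d\ge d_0$ it is enough to treat $m\ge d$, because the sets $\mathcal M_m$ increase with $m$. Take $\tau=d/m$ and $\omega_1=\dots=\omega_d=\Omega=B\sqrt{m/d}$.

Let $p\in\mathcal M_m$ satisfy Equation (14), and let $(i,S)\in\mathcal I$. By Equation (9), the polynomial $p_i-\mu_iz_i$ has norm at most $2\sqrt d/\Omega$. Since $b_\Omega$ has mean zero, $\langle z_i,h_{i,S}\rangle=0$.

The part of $h_{i,S}$ of degree at most $m$ has norm at most $\mathrm e^{\tau m}\|T_\tau h_{i,S}\|$. The operator $T_\tau$ acts separately on each factor in Equation (7), so Lemma 3.3(a) yields

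$$
\Omega\,|\langle p_i,h_{i,S}\rangle|\le2\sqrt d\,\mathrm e^d\,(C_0/B^2)^{\beta d/4}.
$$

For large $B$, this contradicts Equation (15) in every dimension $d\ge d_0$. Therefore $\mathcal E(g,\mathcal M_m)\ge\kappa_0^2d/(16B^2m)$. ■

*Proof of Theorem 2.2* Take $\Omega=BD^{2/k}$. We first choose the frequencies so that every $p\in\mathcal A$ and $(i,S)\in\mathcal I$ satisfy

$$
|\langle p_i,h_{i,S}\rangle|\le\|p\|\,2^{d/2}\sqrt D\,(C_0/\Omega)^{k/2}. \tag{16}
$$

In case (a), let all frequencies equal $\Omega$. By Lemma 3.3(b), every Hermite coefficient of $h_{i,S}$ is at most $(C_0/\Omega)^{k/2}$ in absolute value. The Cauchy–Schwarz inequality then gives Equation (16).

In case (b), draw the frequencies independently and uniformly from $[\Omega,2\Omega]$. The positive operator $E[h_{i,S}\otimes h_{i,S}]$ on $L^2(\gamma)$ is a tensor product of $d$ univariate operators, each of norm at most one. By Lemma 3.3(c), at least $k$ of them have norm at most $C_0/\Omega$. For an orthonormal basis $(p^{(l)})$ of $V$, it follows that

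$$
E\sum_l\sum_{(i,S)\in\mathcal I}\langle p^{(l)}_i,h_{i,S}\rangle^2\le D\,2^d(C_0/\Omega)^k .
$$

Fix frequencies for which the sum is no larger than this bound. Expanding $p$ in the basis gives Equation (16).

If $p$ satisfies Equation (14), then $\|p\|\le3\sqrt d$. Also $\Omega\le\Omega^{k/4}$ and $\sqrt D=(\Omega/B)^{k/4}$. Equation (16) therefore implies

$$
\Omega\,|\langle p_i,h_{i,S}\rangle|\le3\sqrt d\,2^{d/2}(C_0^2/B)^{\beta d/8}.
$$

For large $B$ this contradicts Equation (15). Hence $\mathcal E(g,\mathcal A)\ge\kappa_0^2D^{-8/(\beta d)}/(16B^2)$. ■

## 4. Applications

### 4.1. *Misspecification of the distribution*

Two maps can be far apart and still generate similar distributions. This cannot happen for gradients of convex functions when one of them is well conditioned. Write $p_\#\gamma$ for the law of $p(Z)$, and $W_2$ for the quadratic Wasserstein distance.

**Corollary 4.1** *For all $d,m\ge1$,*

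$$
c\min\Big(1,\frac dm\Big)\le\sup_{g\in\mathcal G_d(\kappa_0)}\ \inf_{p\in\mathcal C_m}\frac1dW_2^2(p_\#\gamma,g_\#\gamma)\le C\min\Big(1,\frac dm\Big).
$$

*Theorem 2.2 also holds for this loss if $\mathcal A$ is restricted to gradients of convex functions.*

*Proof* We recall the stability argument of Manole, Balakrishnan, Niles-Weed, and Wasserman (2024). If $g=\nabla f\in\mathcal G_d(\kappa_0)$, the convex conjugate $f^*$ has Hessian between $I$ and $I/\kappa_0$. Hence

$$
\frac12|x-g(z)|^2\le f(z)+f^*(x)-z\cdot x\le\frac1{2\kappa_0}|x-g(z)|^2. \tag{17}
$$

Let $p$ be a square integrable gradient of a convex function. Among couplings $(Z,X)$ of $\gamma$ and $p_\#\gamma$, the expectation of the middle expression is minimised by $X=p(Z)$. Compare this with a coupling in which $(g(Z),X)$ attains the Wasserstein distance. This gives the first inequality in

$$
\kappa_0\|p-g\|^2\le W_2^2(p_\#\gamma,g_\#\gamma)\le\|p-g\|^2,
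$$

and the second is immediate. Now apply Theorems 2.1 and 2.2. ■

### 4.2. *Choice of the degree in estimation*

Suppose that $X_1,\dots,X_n$ are independent copies of $g(Z)$, and that the Gaussian variables are not observed. Allow $d\ge1$ and $m\ge1$ to depend on $n$. Call an estimator $\hat g$ *uniformly consistent* if

$$
\sup_{g\in\mathcal G_d(\kappa_0)}\frac1dE\|\hat g-g\|^2\longrightarrow0 .
$$

The next result shows that the obstruction is not a shortage of data.

**Theorem 4.1** *Assume that $\log n/\log(d+1)\to\infty$. A uniformly consistent estimator with values in $\mathcal P_m$ exists if and only if $m\to\infty$. One with values in $\mathcal M_m$, or in $\mathcal C_m$, exists if and only if $m/d\to\infty$.*

*Proof* Necessity follows from Proposition 2.1 and Theorem 2.1. For sufficiency we apply the semi-dual criterion (Hütter and Rigollet 2021; Vacher and Vialard 2022) to a finite net.

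Fix $0<\epsilon<1$. Let $g^{(j)}=\nabla f_j$, $1\le j\le M$, be a maximal $3\epsilon\sqrt d$-separated subset of $\mathcal G_d(\kappa_0)$, normalised by $f_j(0)=0$. By Proposition 2.1, the truncations at degree $\lfloor\epsilon^{-2}\rfloor$ are $\epsilon\sqrt d$-separated. They lie in a ball of radius $2\sqrt d$, so a comparison of volumes gives

$$
\log M\le(d+1)^{1+1/\epsilon^2}\log(5/\epsilon)=o(n).
$$

Let $\hat g$ be the element of the net that minimises $\int f_j\,\mathrm d\gamma+n^{-1}\sum_if_j^*(X_i)$. Apply Equation (17) to each $f_j$, with $z=Z$ and $x=g(Z)$. This yields

$$
\frac12\|\hat g-g\|^2\le\frac{9\epsilon^2d}{2\kappa_0}+2\max_j\Big|\frac1n\sum_if_j^*(X_i)-Ef_j^*(X_1)\Big| .
$$

Since $0\le f_j^*(g(Z))\le C(d+|Z|^2)$, these variables have sub-exponential norm at most $Cd$. By Bernstein's tail bound, the expected maximum is at most $Cd\{\sqrt{\log(2M)/n}+\log(2M)/n\}=o(d)$. Letting $\epsilon$ decrease to zero sufficiently slowly makes $\hat g$ uniformly consistent.

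Finally, let $\tilde g$ be the $L^2(\gamma)$ projection of $\hat g$ onto $\mathcal A=\mathcal P_m$ or $\mathcal A=\mathcal C_m$. Both sets are closed and convex, so the projection is a contraction and

$$
\|\tilde g-g\|\le\|\hat g-g\|+\sqrt{d\,\mathcal E(g,\mathcal A)} .
$$

The upper bounds in Section 2 complete the proof. ■

*Remark 3* The search over the net establishes existence and is not a practical algorithm. The lower bounds, on the other hand, apply to every fitting method and every sample size. Theorem 2.2(a) also covers estimators whose retained coefficients are chosen from the data.

## 5. Concluding remarks

For Lipschitz transformations in one dimension, projection onto monotone polynomials costs only a constant factor in worst-case approximation error. By applying this coordinate by coordinate, the same holds for vectors with independent components. Under general dependence, the degree must be larger by a factor of order $d$, and no choice of basis keeps the number of terms subexponential.

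These are worst-case statements about orders of growth. The constants in the lower bounds have not been optimised and are extremely small, so the results give no numerical guidance in moderate dimensions.

Three questions remain open here. The construction has a large, though universal, condition number, and does not cover maps close to the identity. It does not establish the lower bound for log-concave distributions. It also says nothing about triangular maps, in which each component need only increase in one variable (Baptista, Marzouk, and Zahm 2020).

## References

Baptista, R., Hosseini, B., Kovachki, N.B., Marzouk, Y., and Sagiv, A. (2023), 'An Approximation Theory Framework for Measure-Transport Sampling Algorithms', arXiv:2302.13965.

Baptista, R., Marzouk, Y., and Zahm, O. (2020), 'On the Representation and Learning of Monotone Triangular Transport Maps', arXiv:2009.10303.

Bondarenko, A., Prymak, A., and Shevchuk, I. (2026), 'Convex Polynomial Approximation on the Unit Ball', arXiv:2611.21329.

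Brenier, Y. (1991), 'Polar Factorization and Monotone Rearrangement of Vector-Valued Functions', *Communications on Pure and Applied Mathematics*, 44, 375–417.

Caffarelli, L.A. (2000), 'Monotonicity Properties of Optimal Transportation and the FKG and Related Inequalities', *Communications in Mathematical Physics*, 214, 547–563.

Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017), 'Monge–Kantorovich Depth, Quantiles, Ranks and Signs', *The Annals of Statistics*, 45, 223–256.

Decurninge, A. (2014), 'Multivariate Quantiles and Multivariate L-Moments', arXiv:1409.6013.

DeVore, R.A. (1977), 'Monotone Approximation by Polynomials', *SIAM Journal on Mathematical Analysis*, 8, 906–921.

Grigoriev, D. (2001), 'Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity', *Theoretical Computer Science*, 259, 613–622.

Hütter, J.-C., and Rigollet, P. (2021), 'Minimax Estimation of Smooth Optimal Transport Maps', *The Annals of Statistics*, 49, 1166–1194.

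Janicki, R., and McElroy, T.S. (2016), 'Hermite Expansion and Estimation of Monotonic Transformations of Gaussian Data', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2016.1139880.

Jin, X., Chan, K., and Ghosh, R.P. (2026), 'Sieve Estimation of Optimal Transport Maps from Paired Data in Gaussian Spaces', arXiv:2609.09089.

Leviatan, D., and Lubinsky, D.S. (2012), 'The Degree of Shape Preserving Weighted Polynomial Approximation', *Journal of Approximation Theory*, 164, 218–228.

Lorentz, G.G., and Zeller, K.L. (1968), 'Degree of Approximation by Monotone Polynomials I', *Journal of Approximation Theory*, 1, 501–504.

Maizlish, O., and Prymak, A. (2015), 'Convex Polynomial Approximation in $\mathbb R^d$ with Freud Weights', *Journal of Approximation Theory*, 192, 60–68.

Manole, T., Balakrishnan, S., Niles-Weed, J., and Wasserman, L. (2024), 'Plugin Estimation of Smooth Optimal Transport Maps', *The Annals of Statistics*, 52, 966–998.

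Schoenebeck, G. (2008), 'Linear Level Lasserre Lower Bounds for Certain k-CSPs', in *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, pp. 593–602.

Vacher, A., and Vialard, F.-X. (2022), 'Parameter Tuning and Model Selection in Optimal Transport with Semi-Dual Brenier Formulation', in *Advances in Neural Information Processing Systems*, 35.

## Appendix. Oscillation of $b_\omega$

We prove Lemma 3.3. Let $b=1_N\operatorname{sign}\theta$. By Equation (4), $\|b_\omega-b(\omega\,\cdot)\|\le4/\omega$. It therefore suffices to prove the three bounds with $b(\omega z)$ in place of $b_\omega(z)$.

The function $b$ is bounded by one, has period four, and has mean zero over a period. Thus $b(\omega z)$ is the derivative of a Lipschitz function bounded by $2/\omega$. Part (a) follows from Equation (1) and the inequality $(j+1)\mathrm e^{-2\tau j}\le2/\tau$.

The variation of $b$ over a period is bounded by a universal constant. Hence

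$$
b(\omega z)=\sum_{l\ne0}c_l\,\mathrm e^{\mathrm i\pi l\omega z/2},\qquad|c_l|\le C/|l|,
$$

with convergence in Gaussian $L^2$. For $x\ne0$,

$$
|\langle\mathrm e^{\mathrm ixz},H_j\rangle|^2=\mathrm e^{-x^2}\frac{x^{2j}}{j!}\le\frac C{|x|},
$$

by the usual bound on the largest Poisson probability. So $|\langle b(\omega\,\cdot),H_j\rangle|\le C\omega^{-1/2}\sum_{l\ne0}|l|^{-3/2}$, which proves (b).

For (c), let $\phi$ be the standard normal density. Plancherel's theorem gives

$$
\int_{\mathbb R}|\langle\mathrm e^{\mathrm i\pi l\omega z/2},h\rangle|^2\,\mathrm d\omega=\frac4{|l|}\int h^2\phi^2\,\mathrm dz\le\frac C{|l|}\|h\|^2 .
$$

By Minkowski's inequality,

$$
\Big(\int_\Omega^{2\Omega}\langle b(\omega\,\cdot),h\rangle^2\,\mathrm d\omega\Big)^{1/2}\le C\|h\|\sum_{l\ne0}|l|^{-3/2}.
$$

Squaring and dividing by $\Omega$ proves (c). ■
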